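\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{How many states does a tube need? A sharp threshold for continuous tube recursions in nonlinear robust MPC with small disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many robust model predictive control (MPC) schemes augment the nominal model with $d$ states that describe a tube around the prediction. In this paper, we determine how large $d$ has to be. We consider smooth, incrementally exponentially stabilized systems with $n\geq2$ states, invertible closed-loop Jacobians, and small, full-dimensional, state and input dependent disturbances. The tube states may follow any continuous recursion driven by the nominal trajectory. Conservatism is the factor by which the tube exceeds the convex hull of the exact reachable set, for the best tube and the worst system.

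For $d<n(n+1)/2$, this factor is infinite already for the horizon $N=2$. For $d=n(n+1)/2$, it lies between $\sqrt{N/6}$ and $\sqrt{nN}$, so ellipsoids have the optimal growth rate for their number of states. For every $d<n^2$, it grows at least like a power of $N$. For $d=n^2$, it is at most $3^{2n-1}$, uniformly in $N$. Thus, exactly $n^2$ tube states are needed for a guarantee that depends on the dimension only. The $n^2$-state tube is explicit and yields a recursively feasible MPC scheme.
\end{abstract}

\section{Introduction}
\subsection*{Motivation}
For nonlinear systems, the effect of disturbances depends on the trajectory that is being optimized. K\"ohler, Soloperto, M\"uller and Allg\"ower~\cite{source} account for this by adding one scalar state, the tube size, to the prediction model. The robust MPC problem then has the size of a nominal problem with $n+1$ states. In their discussion~\cite[Sec.~III-C]{source}, they contrast this with ellipsoidal tubes~\cite{villanueva}, which can be less conservative but add $n(n+1)/2$ states.

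This comparison treats the number of additional states as the price of a tube, and we ask what this price can buy. How many states are needed before the conservatism can be bounded independently of the system and the horizon?

One might expect the answer $n(n+1)/2$, since every symmetric convex body is within a factor $\sqrt n$ of an ellipsoid~\cite{john}. However, describing a reachable set once turns out to take fewer states than propagating it.

\subsection*{Related work}
For linear systems with additive disturbances, the exact constraint tightening can be computed offline~\cite{chisci}. For nonlinear systems, tubes of scalar size are obtained from incremental Lyapunov functions~\cite{source} or contraction metrics~\cite{sasfi,dejong}. Richer descriptions use boxes~\cite{limon} or ellipsoids~\cite{villanueva,messerer,buerger}. Disturbance feedback formulations~\cite{leeman} retain the response to each past disturbance, so the number of variables per stage grows with the horizon. These works establish safety for a chosen parametrization. They do not address what other parametrizations of the same size could achieve.

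The error accumulated by repeated enclosure is known as the wrapping effect. Classical remedies are Lohner's moving parallelotopes~\cite{lohner} and K\"uhn's zonotopes of higher order~\cite{kuhn}, compare also~\cite{kopetzki}. Streaming algorithms approximate the support function of a growing zonotope~\cite{cormode,li}, with memory bounds that depend on the length of the stream. For convex hulls of points in fixed dimension, constant memory suffices~\cite{chan}.

Lower bounds for continuous parametrizations based on the Borsuk--Ulam theorem are standard in approximation theory~\cite{devore}. Applied directly, this technique gives the static count $n(n+1)/2$. We are not aware of a published lower bound on the number of tube states that exceeds this count and holds for every set representation.

\subsection*{Contribution}
We consider the systems in Assumption~\ref{ass:sys}, with a given feedback and small disturbances, and all continuous tube recursions. We show that the least number of states with bounded worst-case conservatism is exactly $n^2$.

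The main contribution is the necessity part. A recursion with fewer than $n^2$ states must confuse distinct linear maps, and the resulting errors can be made to accumulate at a polynomial rate. For $n(n+1)/2$ states, a degree argument gives the exact rate $\sqrt N$. To show that the threshold is attained, we construct a continuously differentiable recursion with exactly $n^2$ states. We do not determine the optimal exponent for $n(n+1)/2<d<n^2$, nor the optimal constant for $d=n^2$.

Section~\ref{sec:setup} formalizes the problem. Section~\ref{sec:main} states the main result and proves the lower bounds. Section~\ref{sec:upper} provides the tubes and an MPC scheme. Section~\ref{sec:discuss} discusses the scope, and Section~\ref{sec:sum} concludes.

\subsection*{Notation}
The maximum norm and its induced matrix norm are denoted by $\|\cdot\|$, and $\B=[-1,1]^n$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_i$ for the unit vectors. Sums of sets are Minkowski sums, and $h_X(y)=\sup_{x\in X}y^\top x$. The invertible matrices and the rotations are $GL_n$ and $SO_n$. We abbreviate $\nu=n(n+1)/2$. Positive constants $c_n,C_n$ depend only on $n$ and may change from line to line.

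\section{Problem setup: Tube recursions and conservatism}
\label{sec:setup}
This section introduces the systems (Sec.~\ref{sec:sys}) and the tubes (Sec.~\ref{sec:tubes}), and relates the reachable sets to the linearized dynamics (Sec.~\ref{sec:lin}).

\subsection{Setup}
\label{sec:sys}
Consider the system
\begin{align}
\label{eq:sys}
x_{k+1}=f(x_k,u_k)+\varepsilon E(x_k,u_k)w_k,\quad w_k\in\B,
\end{align}
with $x\in\R^n$, $u\in\R^m$, $E(x,u)\in\R^{n\times n}$, disturbance level $\varepsilon>0$ and a compact constraint set $\mathcal Z\subset\R^{n+m}$. A \emph{nominal trajectory} is a sequence $r_k=(z_k,v_k)\in\mathcal Z$ with $z_{k+1}=f(r_k)$. It is tracked with a feedback $u_k=\kappa(x_k,r_k)$, where $\kappa(z,r)=v$ for $r=(z,v)$. Define
\begin{align*}
A(r)&=\tfrac{\partial}{\partial x}f(x,\kappa(x,r))\big|_{x=z},\\
\Psi_{k,j}&=A(r_{k-1})\cdots A(r_j),\qquad \Psi_{k,k}=I.
\end{align*}

\begin{assumption}
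\label{ass:sys}
The functions $f,E,\kappa$ are twice continuously differentiable. The matrices $A(r)$ and $E(r)$ are invertible for all $r\in\mathcal Z$. There exist $c>0$ and $\rho\in(0,1)$ such that $\|\Psi_{k,j}\|\leq c\rho^{k-j}$ along all nominal trajectories.
\end{assumption}
The last condition follows from the incremental stabilizability condition~\cite[Ass.~2]{source} by differentiating with respect to the initial error. The input dimension $m$ is arbitrary.

Given a nominal trajectory, let $\mathcal R_k$ be the set of all errors $e_k=x_k-z_k$ that can occur with $e_0=0$.

\subsection{Tube recursions}
\label{sec:tubes}
\begin{definition}
\label{def:tube}
A \emph{tube with $d$ states} consists of a set $\mathcal S\subseteq\R^d$, an initial value $s_0\in\mathcal S$, a recursion
\begin{align*}
s_{k+1}=F_k(s_k,r_k)
\end{align*}
with continuous maps $F_k:\mathcal S\times\mathcal Z\to\mathcal S$, and arbitrary sets $\mathbb X_k(s,r)\subseteq\R^n$. It has \emph{conservatism $\gamma\geq1$ on the horizon $N$} if
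\begin{align}
\label{eq:cons}
\mathcal R_k\subseteq\mathbb X_k(s_k,r_k)\subseteq\gamma\conv\mathcal R_k
\end{align}
for all integers $1\leq k\leq N$ and all nominal trajectories $r_0,\dots,r_k$.
\end{definition}
For example, the recursion $s^+=\rho s+\tilde w_\delta(r,s)$ from~\cite{source}, with continuous $\tilde w_\delta$ and the sets $\{e\,|\,V_\delta(z+e,z,v)\leq s^2\}$, is a tube with one state. Continuity makes the count meaningful, since otherwise a single real number could encode the whole past.

\begin{definition}
For $N\in\mathbb N\cup\{\infty\}$, let $\Gamma_n(d,N)\in[1,\infty]$ be the infimum of all $\gamma$ with the following property. For every system with $n$ states that satisfies Assumption~\ref{ass:sys}, there is an $\varepsilon_0>0$ such that for each $\varepsilon\leq\varepsilon_0$ some tube with $d$ states has conservatism $\gamma$ on the horizon $N$.
\end{definition}
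The tube may be tailored to the system, to $\varepsilon$ and to $N$. Clearly, $\Gamma_n$ is nonincreasing in $d$ and nondecreasing in $N$.

\subsection{Linearized reachable sets}
\label{sec:lin}
Define $R_0=\{0\}$ and $R_{k+1}=A(r_k)R_k+E(r_k)\B$. By Taylor's theorem, there is a constant $L$ such that the successor $e^+$ of an error $e$ satisfies
\begin{align}
\label{eq:taylor}
\|e^+-A(r)e-\varepsilon E(r)w\|\leq L(\|e\|^2+\varepsilon^2)
\end{align}
for all $r\in\mathcal Z$, $w\in\B$, $\|e\|\leq1$ and $\varepsilon\leq1$. Constants hidden in $O(\cdot)$ may depend on the system, but not on $\varepsilon$, $k$ or the nominal trajectory.

\begin{lemma}
\label{lem:lin}
Let Assumption~\ref{ass:sys} hold. For small $\varepsilon$, all $k\geq1$ and all $y\in\R^n$, we have $h_{\mathcal R_k}(y)=(1+O(\varepsilon))\,\varepsilon h_{R_k}(y)$.
\end{lemma}
\begin{proof}
As long as the previous errors lie in $\B$, inequality~\eqref{eq:taylor} and the decay of $\Psi$ give $\|e_k\|\leq c'(\varepsilon+\max_{j<k}\|e_j\|^2)$ with some constant $c'$. By induction, $\|e_k\|\leq2c'\varepsilon$ for small $\varepsilon$. Using~\eqref{eq:taylor} again, $e_k$ differs by $O(\varepsilon^2)$ from the linearized response to the same disturbances. The claim follows since $R_k\supseteq E(r_{k-1})\B$ contains a fixed ball.
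\end{proof}

\section{The number of tube states}
\label{sec:main}
We first state the main result. Section~\ref{sec:words} reduces its lower bounds to a problem about linear maps acting on convex sets, which is then treated in Sections~\ref{sec:nu} and~\ref{sec:n2}.

\subsection{Main result}
\begin{theorem}
\label{thm:main}
Let $n\geq2$ and $2\leq N<\infty$.
\begin{enumerate}
\item[(i)] If $d<\nu$, then $\Gamma_n(d,N)=\infty$.
\item[(ii)] If $d=\nu$, then $\sqrt{N/6}\leq\Gamma_n(d,N)\leq\sqrt{nN}$.
\item[(iii)] If $\nu\leq d<n^2$, then
\begin{align*}
c_nN^{1/(4n^2+6n)}\leq\Gamma_n(d,N)\leq\sqrt{nN}.
\end{align*}
\item[(iv)] If $d\geq n^2$, then $\Gamma_n(d,\infty)\leq3^{2n-1}$.
\end{enumerate}
In particular, $\sup_N\Gamma_n(d,N)<\infty$ if and only if $d\geq n^2$.
\end{theorem}
The lower bounds are Propositions~\ref{prop:static}--\ref{prop:n2}, and the upper bounds are Propositions~\ref{prop:gram} and~\ref{prop:upper}. We use three classical results.
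\begin{itemize}
\item \emph{Borsuk--Ulam}~\cite[\S4]{deimling}: A continuous map from a sphere centered at $0$ in a normed space of finite dimension greater than $d$ to $\R^d$ takes the same value at some pair $\pm\Theta$.
\item \emph{Borsuk}~\cite[\S4]{deimling}: A continuous odd map from a ball centered at $0$ in $\R^d$ to $\R^d$, without zeros on the boundary, has odd Brouwer degree.
\item \emph{John}~\cite{john}: The minimum volume ellipsoid $\mathcal E$ containing a symmetric convex body $U\subset\R^n$ satisfies $\mathcal E/\sqrt n\subseteq U$.
\end{itemize}

\subsection{Indistinguishable trajectories}
\label{sec:words}
Fix a compact set $\mathcal G\subset GL_n$ and let $\Pi_i=\mathrm{diag}(I_i,0)$. A \emph{letter} is one of the following operations on sets $X\subset\R^n$:
\begin{itemize}
\item a linear map $X\mapsto AX$ with $A\in\mathcal G$;
\item a reset $T_i(X)=\Pi_iX+(I-\Pi_i)\B$ with $1\leq i\leq n$.
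\end{itemize}
A reset keeps the first $i$ coordinates and replaces the others by a new disturbance. A \emph{word} $\pi$ is a sequence of at most $N-1$ letters. The set $R(\pi)$ is obtained by applying these letters to $\B$, from left to right. Appending the letter $a$ gives the word $(\pi,a)$.

\begin{lemma}
\label{lem:words}
Suppose that $\Gamma_n(d,N)<D<\infty$. Then, for every compact $\mathcal G\subset GL_n$, each word $\pi$ can be assigned a state $s(\pi)\in\R^d$ with the following properties. Here, $\pi\sim\pi'$ means that the two words have equal length and equal state.
\begin{enumerate}
\item[(a)] The state $s(\pi,A)$ is continuous in $A\in\mathcal G$, and $\pi\sim\pi'$ implies $(\pi,a)\sim(\pi',a)$.
\item[(b)] If $\pi\sim\pi'$, then $R(\pi')\subseteq D\,R(\pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Part I.} Perturbation: Fix $\gamma$ with $\Gamma_n(d,N)<\gamma<D$. Each letter has the form $X\mapsto AX+E\B$. For $\vartheta>0$, replace the pairs $(A,0)$ by $(A,\vartheta I)$, and the resets by $(\Pi_i+\vartheta I,\,I-\Pi_i+\vartheta I)$. Together with $(I,I)$, this gives a compact set $\mathcal C$ of pairs of invertible matrices.

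As $\vartheta\to0$, the perturbed sets $R_\vartheta(\pi)$ converge to $R(\pi)$ in the Hausdorff distance, uniformly over all words. Moreover, all sets $R(\pi)$ contain a common ball. Hence, we can fix $\vartheta$ such that $R_\vartheta(\pi')\subseteq\gamma R_\vartheta(\pi)$ implies $R(\pi')\subseteq D\,R(\pi)$.

\textbf{Part II.} System: Choose $\lambda>0$ with $\lambda\|A\|\leq1/2$ for all $(A,E)\in\mathcal C$. Consider $x^+=Ax+\varepsilon Ew$ with the input $u=(A,E)$, the feedback $\kappa(x,r)=v$, and
\begin{align*}
\mathcal Z=\B\times\{(\lambda A,\lambda^kE)\,|\,(A,E)\in\mathcal C,~1\leq k\leq N\}.
\end{align*}
This system satisfies Assumption~\ref{ass:sys}. Thus, for some $\varepsilon>0$, it has a tube with $d$ states and conservatism $\gamma$.

Consider a word $\pi$ with perturbed letters $(A_j,E_j)$, $j=1,\dots,k-1$. We associate with it the nominal trajectory with $z\equiv0$, $v_0=v_k=(\lambda I,\lambda I)$, and $v_j=(\lambda A_j,\lambda^{j+1}E_j)$ in between. Then $\mathcal R_k=\varepsilon\lambda^kR_\vartheta(\pi)$. The choice $s(\pi)=s_k$ satisfies (a). Equivalent words share the set $\mathbb X_k(s_k,r_k)$, so~\eqref{eq:cons} and Part~I give (b).
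\end{proof}

Let $U(\pi)$ be the closed convex hull of all sets $R(\pi')$ with $\pi'\sim\pi$. This symmetric convex body collects all errors that the tube state cannot rule out. It satisfies
\begin{subequations}
\begin{align}
\label{eq:U1}
&R(\pi)\subseteq U(\pi)\subseteq D\,R(\pi),\\
\label{eq:U2}
&(\pi,a)\sim(\pi,a')~\Longrightarrow~a'(U(\pi))\subseteq U(\pi,a).
\end{align}
\end{subequations}
For~\eqref{eq:U2}, note that $\pi'\sim\pi$ gives $(\pi',a')\sim(\pi,a')\sim(\pi,a)$, and take convex hulls. In particular,~\eqref{eq:U2} always applies with $a'=a$.

In the following proofs, we take any finite $D>\Gamma_n(d,N)$ and apply Lemma~\ref{lem:words}. The linear maps used in each proof range over a compact set that depends only on $n$ and $D$, and this set serves as $\mathcal G$.

\subsection{At most $n(n+1)/2$ states}
\label{sec:nu}
The first bound is the static argument in the style of~\cite{devore}.
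\begin{proposition}
\label{prop:static}
If $d<\nu$ and $N\geq2$, then $\Gamma_n(d,N)=\infty$.
\end{proposition}
\begin{proof}
Suppose otherwise, and choose $t$ with $e^{2t}>\sqrt nD$. Apply the Borsuk--Ulam theorem to $S\mapsto s(e^S)$ on the symmetric matrices with $\|S\|_2=t$. For some $S$, the one-letter words $e^S$ and $e^{-S}$ are equivalent. Lemma~\ref{lem:words}(b) gives $\|e^{\pm2S}\|\leq D$, and hence $e^{2t}\leq\sqrt nD$, a contradiction.
\end{proof}

With exactly $\nu$ states, the size of the reachable set uses up all coordinates. The tube then cannot record the orientation of any facet.
\begin{proposition}
\label{prop:nu}
For $n\geq2$, we have $\Gamma_n(\nu,N)\geq\sqrt{N/6}$.
\end{proposition}
\begin{proof}
Suppose that a word $\pi$ of length at most $N-4$ satisfies
\begin{align}
\label{eq:inv}
R(\pi)=\B,\qquad[-g,g]\times[-1,1]^{n-1}\subseteq U(\pi).
\end{align}
We show that three more letters restore~\eqref{eq:inv} with a value $g_+$ such that $g_+^2\geq g^2+1/2$.

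\textbf{Part I.} Orientation: For symmetric $S$ and $O\in SO_n$, let $A(S,O)=O\Lambda$, where $\Lambda$ is the lower triangular Cholesky factor of $O^\top e^SO$. Then $A(S,O)A(S,O)^\top=e^S$, and the first row of $A(S,O)^{-1}$ is a positive multiple of $(O\mathbf e_1)^\top$.

Let $b=\log(nD^2)$, and define $\varphi_O(S)=s(\pi,A(S,O))\in\R^\nu$ on the $\nu$-dimensional ball $\|S\|_2\leq b+1$. If $\varphi_O(S)=\varphi_{O'}(S')$, then Lemma~\ref{lem:words}(b) gives $e^{S'}\preceq nD^2e^S$ and vice versa. Since the matrix logarithm is operator monotone,
\begin{align}
\label{eq:fiber}
\varphi_O(S)=\varphi_{O'}(S')~\Longrightarrow~\|S-S'\|_2\leq b.
\end{align}
As in the usual proof of invariance of domain~\cite[\S4]{deimling}, consider the homotopy
\begin{align*}
\varphi_I\Big(\frac{S}{1+t}\Big)-\varphi_I\Big(\frac{-tS}{1+t}\Big),\quad t\in[0,1].
\end{align*}
By~\eqref{eq:fiber}, it has no zero with $\|S\|_2=b+1$. It is odd for $t=1$, so $\varphi_I-\varphi_I(0)$ has odd degree.

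Again by~\eqref{eq:fiber}, none of the maps $\varphi_O-\varphi_I(0)$ has a zero on the boundary. Since $SO_n$ is connected, they all have odd degree, and hence a zero. Thus, for every $y\neq0$, there is a letter $A$ such that $(\pi,A)\sim(\pi,I)$ and the first row of $A^{-1}$ equals $\alpha y^\top$ with some $\alpha>0$.

\textbf{Part II.} Growth: Let $U=U(\pi,I)$, and let $\mathcal E$ be its minimum volume ellipsoid, with associated norm $\|\cdot\|_{\mathcal E}$. Since $U$ touches the boundary of $\mathcal E$, there is a $y$ with $h_U(y)=h_{\mathcal E}(y)=1$. Take the corresponding letter $A=[a_1,\dots,a_n]$ from Part~I, so that $U(\pi,A)=U$, and set
\begin{align*}
g_+=\max_{x\in U}\|A^{-1}x\|\geq\alpha h_U(y)=\alpha.
\end{align*}
We have $\|a_1\|_{\mathcal E}\geq y^\top a_1=1/\alpha\geq1/g_+$. By John's theorem, $a_j/(\sqrt n\|a_j\|_{\mathcal E})\in U$, and hence $\|a_j\|_{\mathcal E}\geq1/(\sqrt ng_+)$.

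By~\eqref{eq:U2} and~\eqref{eq:inv}, all points $ga_1\pm a_2\pm\dots\pm a_n$ lie in $\mathcal E$. Averaging their squared norms yields
\begin{align*}
1\geq g^2\|a_1\|_{\mathcal E}^2+\sum_{j=2}^n\|a_j\|_{\mathcal E}^2\geq\frac{g^2+(n-1)/n}{g_+^2}.
\end{align*}

\textbf{Part III.} Iteration: Let the permutation matrix $\Sigma$ move a coordinate that attains $g_+$ to the first position. By~\eqref{eq:U2}, the word $(\pi,A,\Sigma A^{-1},T_1)$ satisfies~\eqref{eq:inv} with $g_+$. Starting from the empty word with $g=1$, we can repeat this step $\lfloor(N-1)/3\rfloor$ times. Then~\eqref{eq:U1} gives $D^2\geq1+(N-3)/6\geq N/6$.
\end{proof}

\subsection{Fewer than $n^2$ states}
\label{sec:n2}
If $d=n^2-1$, we can force the tube to confuse two linear maps, but we cannot choose them. Such a confusion is harmless if the two maps differ by a symmetry of $U(\pi)$. We therefore use resets to create flat faces that exclude all approximate symmetries of a certain size.

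For a symmetric convex body $U$ and $g\geq1$, define
\begin{align*}
H_i(U)&=\max\{x_i\,|\,x\in U,~x_1=\dots=x_{i-1}=0\},\\
K_i(g)&=\{0\}^{i-1}\times[-g,g]\times[-1,1]^{n-i}.
\end{align*}

\begin{lemma}
\label{lem:rigid}
Let $U$ be a symmetric convex body with $\B\subseteq U\subseteq D\B$. Suppose that $\tau>0$ and $g_1,\dots,g_n\geq1$ satisfy
\begin{align*}
K_i(g_i)\subseteq U,\quad H_i(U)\leq g_i+\tau,\quad i=1,\dots,n.
\end{align*}
If $\|G^{\pm1}-I\|\leq1/(4D)$ and $G^{\pm1}U\subseteq(1+\tau)U$ hold for both signs, then $\|G-I\|\leq C_nD^{2n+1}\tau$.
\end{lemma}
\begin{proof}
\textbf{Part I.} Entries on and above the diagonal: Let $X=G-I$, $Y=G^{-1}-I$ and
\begin{align*}
\xi_i=\sum_{j\geq i}(|X_{ij}|+|Y_{ij}|),\quad\zeta_i=\max_{j<i}\xi_j,\quad\zeta_1=0.
\end{align*}
For $x\in K_i(g_i)$, the first $i-1$ coordinates of $G^{\pm1}x$ are at most $D\zeta_i$ in absolute value. Since $\B\subseteq U$, setting them to zero gives a point in $(1+\tau+D\zeta_i)U$. Therefore,
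\begin{align*}
(G^{\pm1}x)_i\leq(1+\tau+D\zeta_i)H_i(U)\leq g_i+\beta,
\end{align*}
with $\beta=2D\tau+D^2\zeta_i$. Put $p=g_iX_{ii}$ and $q=g_iY_{ii}$. Maximizing over $x$ with $x_i=g_i$ gives
\begin{align}
\label{eq:pq}
p+\sum_{j>i}|X_{ij}|\leq\beta,\qquad q+\sum_{j>i}|Y_{ij}|\leq\beta.
\end{align}
Furthermore, $X+Y=-XY$. Splitting the sum $(XY)_{ii}=\sum_jX_{ij}Y_{ji}$ into $j<i$ and $j\geq i$, we obtain
\begin{align*}
|p+q|\leq g_i\frac{\zeta_i+\xi_i}{4D}\leq\frac{\zeta_i+\xi_i}{4}.
\end{align*}
Since $p,q\leq\beta$, we have $|p|+|q|\leq4\beta-(p+q)$. Together with~\eqref{eq:pq} and $g_i\geq1$, this implies
\begin{align*}
\xi_i\leq6\beta-2(p+q)\leq6\beta+(\zeta_i+\xi_i)/2.
\end{align*}
Thus, $\xi_i\leq24D\tau+13D^2\zeta_i$, and induction over $i$ yields $\xi:=\max_i\xi_i\leq C_nD^{2n-1}\tau$.

\textbf{Part II.} Entries below the diagonal: Let $M$ be the strictly lower triangular part of $X$, so that $\|X-M\|\leq\xi$. With $\mu=\tau+D\xi\leq C_nD^{2n}\tau$, we have $(I+M)U\subseteq(1+\mu)U$. Consequently,
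\begin{align*}
\|(I+M)^k\|\leq D(1+\mu)^k\leq3D,\quad0\leq k\leq1/\mu.
\end{align*}
If $\mu>1/n$, the claim follows from $\|X\|\leq1$. Otherwise, let $k_0=\lfloor1/(n\mu)\rfloor\geq1/(2n\mu)$, and consider the matrix polynomial
\begin{align*}
Q(t)=\sum_{j=0}^{n-1}\binom{k_0t}{j}M^j.
\end{align*}
Since $M^n=0$, it equals $(I+M)^{k_0t}$ whenever $k_0t$ is a nonnegative integer. It has degree less than $n$ and norm at most $3D$ at $t=0,\dots,n-1$. By Lagrange interpolation, $\|Q'(t)\|\leq C_nD$ on $[0,1]$. Hence,
\begin{align*}
\|M\|=\|Q(1/k_0)-Q(0)\|\leq C_nD\mu,
\end{align*}
and $\|X\|\leq\|M\|+\xi\leq C_nD^{2n+1}\tau$.
\end{proof}

\begin{proposition}
\label{prop:n2}
If $d<n^2$, then $\Gamma_n(d,N)\geq c_nN^{1/(4n^2+6n)}$.
\end{proposition}
\begin{proof}
Let $\eta=1/(12D)$. Choose $\tau=c_nD^{-2n-2}\leq1$ such that the bound in Lemma~\ref{lem:rigid} is smaller than $\eta$. We maintain a word $\pi$, a symmetric convex body $U$ and numbers $g_i\geq1$ with
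\begin{align}
\label{eq:inv2}
R(\pi)=\B\subseteq U\subseteq U(\pi),\quad K_i(g_i)\subseteq U\ \text{ for all } i.
\end{align}
By~\eqref{eq:U1}, this implies $U\subseteq D\B$ and $g_i\leq D$. We start with the empty word, $U=\B$ and $g_i=1$. As long as $\pi$ has length at most $N-3$, we perform one of the following two steps.

\textbf{Part I.} Reset step: Suppose that $H_i(U)>g_i+\tau$ for some $i$. Append $T_i$, replace $U$ by $T_i(U)$, increase $g_i$ by $\tau$, and set $g_j=1$ for $j>i$. The first condition in~\eqref{eq:inv2} is preserved by~\eqref{eq:U2} and $T_i(\B)=\B$. The inclusion $K_j(g_j)\subseteq U$ is preserved for $j<i$, because $T_i$ leaves these boxes unchanged. It holds for $j=i$ by the definition of $H_i$, and for $j>i$ because $\B\subseteq U$.

\textbf{Part II.} Confusion step: Suppose that $H_i(U)\leq g_i+\tau$ for all $i$. Since $d<n^2$, the Borsuk--Ulam theorem provides $\Theta\in\R^{n\times n}$ with $\|\Theta\|=\eta$ such that $A_\pm=I\pm\Theta$ satisfy $(\pi,A_+)\sim(\pi,A_-)$. For $G=A_-^{-1}A_+$, we have $G^{\pm1}-I=\pm2A_\mp^{-1}\Theta$, and therefore
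\begin{align*}
\eta\leq\|G^{\pm1}-I\|\leq3\eta=1/(4D).
\end{align*}
By Lemma~\ref{lem:rigid}, one of the sets $G^{\pm1}U$ is not contained in $(1+\tau)U$. Replacing $\Theta$ by $-\Theta$ if necessary, we may assume that this set is $GU$.

Append the letters $A_-$ and $A_-^{-1}$, and replace $U$ by $\conv(U\cup GU)$. By~\eqref{eq:U2}, this preserves~\eqref{eq:inv2}. Since $U+\tau\B\subseteq(1+\tau)U$, the new body contains a point at distance greater than $\tau$ from the old one.

\textbf{Part III.} Counting: Consecutive confusion steps produce points in $D\B$ with pairwise distances greater than $\tau$. Hence, at most $(3D/\tau)^n$ of these steps occur in a row. Each reset step increases $(g_1,\dots,g_n)$ lexicographically, on a grid with at most $(D/\tau)^n$ points. Since the process continues until the word has length at least $N-2$,
\begin{align*}
N-2\leq(D/\tau)^n\big(2(3D/\tau)^n+1\big).
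\end{align*}
Thus, $N\leq C_nD^{2n(2n+3)}$, which proves the claim.
\end{proof}

\section{Tubes that attain the thresholds}
\label{sec:upper}
Section~\ref{sec:gram} recalls a tube with $\nu$ states. Section~\ref{sec:par} constructs a tube with $n^2$ states, and Section~\ref{sec:mpc} uses it for MPC.

\subsection{Ellipsoidal tube}
\label{sec:gram}
The Lyapunov recursion below is well known, compare~\cite{messerer}.
\begin{proposition}
\label{prop:gram}
We have $\Gamma_n(\nu,N)\leq\sqrt{nN}$.
\end{proposition}
\begin{proof}
Use the symmetric matrix $Q_k$ as the tube state, with $Q_0=0$ and
\begin{align*}
Q_{k+1}=A(r_k)Q_kA(r_k)^\top+E(r_k)E(r_k)^\top.
\end{align*}
The numbers $h_{R_k}(y)$ and $(y^\top Q_ky)^{1/2}$ are the $1$-norm and the $2$-norm of the same vector in $\R^{nk}$. Hence, the ellipsoid with support function $(nk\,y^\top Q_ky)^{1/2}$ lies between $R_k$ and $\sqrt{nk}\,R_k$. By Lemma~\ref{lem:lin}, scaling it by a suitable factor $\varepsilon(1+O(\varepsilon))$ gives~\eqref{eq:cons} with $\gamma=\sqrt{nN}(1+O(\varepsilon))$.
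\end{proof}

\subsection{A tube with $n^2$ states}
\label{sec:par}
As in~\cite{lohner}, the tube state is a matrix $P=[p_1,\dots,p_n]\in GL_n$, which represents the parallelotope $P\B$. Linear maps are applied exactly. A segment $[-b,b]$ is added by eliminating one coordinate of $b$ at a time. This follows the pattern of a Givens update in square-root filtering, with the rotations replaced by transformations suited to the $1$-norm.

Given $\delta>0$, set $b_1=b$ and compute, for $i=1,\dots,n$,
\begin{subequations}
\label{eq:insert}
\begin{align}
\mu_i&=(P^{-1}b_i)_i,\\
\sigma_i&=\frac{\mu_i}{\sqrt{\mu_i^2+\delta^2}},\qquad\theta_i=\frac1{1+\sigma_i\mu_i},\\
\tilde p_i&=\theta_ip_i+(1+\theta_i)\sigma_ib_i,\\
b_{i+1}&=3\theta_i(b_i-\mu_ip_i).
\end{align}
\end{subequations}
The result of \emph{inserting $b$ into $P$} is $P^+=(1+\delta)[\tilde p_1,\dots,\tilde p_n]$. For a seminorm $\phi$ on $\R^n$, define
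\begin{align*}
|P|_\phi=\sum_{i=1}^n\phi(p_i),\qquad W_\phi(P)=\sum_{i=1}^n9^{1-i}\phi(p_i).
\end{align*}

\begin{lemma}
\label{lem:insert}
Insertion is a real analytic map $GL_n\times\R^n\to GL_n$. For every seminorm $\phi$, it satisfies
\begin{subequations}
\begin{align}
\label{eq:encl}
P\B+[-b,b]&\subseteq P^+\B,\\
\label{eq:pot}
W_\phi(P^+)&\leq(1+\delta)^2\big(W_\phi(P)+3\phi(b)\big).
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
By induction, $b_i\in\mathrm{span}(p_i,\dots,p_n)$ and $b_{n+1}=0$. Hence, $P^{-1}P^+$ is lower triangular with the positive diagonal entries $(1+\delta)(1+\sigma_i\mu_i)$. All operations in~\eqref{eq:insert} are analytic.

The pair $(\tilde p_i,b_{i+1}/3)$ is obtained from $(p_i,b_i)$ with the coefficient matrix
\begin{align*}
\begin{pmatrix}\theta_i&(1+\theta_i)\sigma_i\\-\theta_i\mu_i&\theta_i\end{pmatrix}.
\end{align*}
Its determinant is $1$, since $\theta_i\sigma_i\mu_i=1-\theta_i$. Its inverse is therefore obtained by changing the signs of the off-diagonal entries. Because $|\mu_i|\leq\sigma_i\mu_i+\delta$, the absolute column sums of both matrices are at most $1+\delta$ and $3$, respectively. Thus,
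\begin{align*}
\phi(p_i)+\phi(b_i)&\leq(1+\delta)\phi(\tilde p_i)+\phi(b_{i+1}),\\
\phi(\tilde p_i)+\tfrac13\phi(b_{i+1})&\leq(1+\delta)\phi(p_i)+3\phi(b_i).
\end{align*}
Summing the first inequality gives $|P|_\phi+\phi(b)\leq|P^+|_\phi$. For $\phi(x)=|y^\top x|$, this is~\eqref{eq:encl} in terms of support functions. When the second inequality is summed with the weights $9^{1-i}$, the terms with $b_2,\dots,b_n$ cancel, and~\eqref{eq:pot} follows.
\end{proof}

Let $\overline w(P)=L(n\|P\|_F^2+\varepsilon^2)$, which bounds the right-hand side of~\eqref{eq:taylor} for $e\in P\B$. Define $F(P,r)$ by inserting the $2n$ columns of $[\varepsilon E(r),\,\overline w(P)I]$ one after another into $A(r)P$, with $\delta=\varepsilon$. The map $F:GL_n\times\mathcal Z\to GL_n$ is continuously differentiable, and the tube is
\begin{align}
\label{eq:tube}
P_0=\varepsilon^2I,\quad P_{k+1}=F(P_k,r_k),\quad\mathbb X_k=P_k\B.
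\end{align}

\begin{proposition}
\label{prop:upper}
Let Assumption~\ref{ass:sys} hold, and let $\varepsilon$ be sufficiently small. Along every nominal trajectory, we have $\|P_k\|=O(\varepsilon)$, and $e_k\in P_k\B$ implies $e_{k+1}\in P_{k+1}\B$. Moreover,
\begin{align*}
\mathcal R_k\subseteq P_k\B\subseteq3^{2n-1}(1+O(\varepsilon))\conv\mathcal R_k\quad\text{for all }k\geq1.
\end{align*}
Hence, $\Gamma_n(n^2,\infty)\leq3^{2n-1}$.
\end{proposition}
\begin{proof}
Let $\chi=(1+\varepsilon)^{4n}$, with $\varepsilon$ so small that $\chi\rho\leq(1+\rho)/2$. Note that $W_\phi(AP)=W_{\phi\circ A}(P)$ and $W_\phi(P)\leq|P|_\phi\leq9^{n-1}W_\phi(P)$. Iterating~\eqref{eq:pot} therefore gives
\begin{align}
\label{eq:iter}
9^{1-n}|P_k|_\phi\leq{}&\chi^k\varepsilon^2|\Psi_{k,0}|_\phi
+3\varepsilon\sum_{j<k}\chi^{k-j}|\Psi_{k,j+1}E(r_j)|_\phi\nonumber\\
&+3\sum_{j<k}\chi^{k-j}\,\overline w(P_j)\,|\Psi_{k,j+1}|_\phi.
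\end{align}

\textbf{Part I.} Size and containment: With $\phi=\|\cdot\|_2$, we obtain $\|P_k\|_F\leq c'(\varepsilon+\max_{j<k}\|P_j\|_F^2)$ for some constant $c'$. By induction, $\|P_k\|_F\leq2c'\varepsilon$ for small $\varepsilon$. In particular, $P_k\B\subseteq\B$, so~\eqref{eq:taylor} and~\eqref{eq:encl} show that $e_k\in P_k\B$ implies $e_{k+1}\in P_{k+1}\B$. Hence, $\mathcal R_k\subseteq P_k\B$.

\textbf{Part II.} Conservatism: Take $\phi(x)=|y^\top x|$ with $\|y\|_2=1$. Then $|P_k|_\phi=h_{P_k\B}(y)$ and $\sum_{j<k}|\Psi_{k,j+1}E(r_j)|_\phi=h_{R_k}(y)$. Furthermore, $\overline w(P_j)=O(\varepsilon^2)$ and $\sum_{l\geq1}(\chi^l-1)\rho^l=O(\varepsilon)$. Thus,~\eqref{eq:iter} yields
\begin{align*}
h_{P_k\B}(y)\leq3^{2n-1}\varepsilon h_{R_k}(y)+O(\varepsilon^2).
\end{align*}
Since $h_{R_k}(y)$ is bounded away from zero for $k\geq1$, Lemma~\ref{lem:lin} completes the proof.
\end{proof}
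This also completes the proof of Theorem~\ref{thm:main}.

\subsection{Robust MPC scheme}
\label{sec:mpc}
The tube~\eqref{eq:tube} can be combined with nominal terminal ingredients.
\begin{assumption}
\label{ass:term}
The stage cost $\ell$, the terminal cost $V_f\geq0$ and the terminal controller $k_f$ are continuous, and $\ell(z,v)\geq\alpha_\ell(\|z\|)$ with a class $\mathcal K_\infty$ function $\alpha_\ell$. The terminal set $\mathcal X_f$ is compact. For all $z\in\mathcal X_f$ and $r=(z,k_f(z))$, we have $r\in\mathrm{int}(\mathcal Z)$, $f(r)\in\mathcal X_f$ and $V_f(f(r))\leq V_f(z)-\ell(r)$.
\end{assumption}
At time $t$, we solve
\begin{subequations}
\label{eq:mpc}
\begin{align}
\min~&\sum_{k=0}^{N-1}\ell(r_{k|t})+V_f(z_{N|t})\\
\label{eq:init}
\text{s.t. }&(z_{0|t},P_{0|t})\in\{(x_t,\varepsilon^2I),\,(z^*_{1|t-1},P^*_{1|t-1})\},\\
&z_{k+1|t}=f(r_{k|t}),\quad P_{k+1|t}=F(P_{k|t},r_{k|t}),\\
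\label{eq:tight}
&(x,\kappa(x,r_{k|t}))\in\mathcal Z\quad\forall x\in z_{k|t}+P_{k|t}\B,\\
&z_{N|t}\in\mathcal X_f,\qquad k=0,\dots,N-1,
\end{align}
\end{subequations}
and apply $u_t=\kappa(x_t,r^*_{0|t})$. At $t=0$, only the first option in~\eqref{eq:init} is available. This initialization is borrowed from stochastic MPC~\cite{farina}. For $\kappa=v+K(r)(x-z)$ and a linear constraint $L_xx+L_uu\leq1$, condition~\eqref{eq:tight} reads
\begin{align*}
L_xz+L_uv+\|P^\top(L_x+L_uK(r))^\top\|_1\leq1.
\end{align*}

\begin{corollary}
Let Assumptions~\ref{ass:sys} and~\ref{ass:term} hold. There is an $\varepsilon_0>0$, independent of $N$, such that the following holds for $\varepsilon\leq\varepsilon_0$. If~\eqref{eq:mpc} is feasible at $t=0$, then it is feasible at all times, $(x_t,u_t)\in\mathcal Z$ for all $t\geq0$, and $\limsup_{t\to\infty}\|x_t\|=O(\varepsilon)$.
\end{corollary}
\begin{proof}
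Every predicted matrix is generated by~\eqref{eq:tube} along a nominal trajectory that starts at the most recent use of the first option in~\eqref{eq:init}. By Proposition~\ref{prop:upper}, these matrices are $O(\varepsilon)$, and $x_t\in z^*_{0|t}+P^*_{0|t}\B$. Hence,~\eqref{eq:tight} implies $(x_t,u_t)\in\mathcal Z$.

At time $t+1$, choose the second option, shift the previous inputs and append $k_f$. The new stage satisfies~\eqref{eq:tight} for small $\varepsilon$, since the pairs $(z,k_f(z))$ with $z\in\mathcal X_f$ form a compact subset of $\mathrm{int}(\mathcal Z)$. This candidate is feasible and lowers the cost by at least $\ell(r^*_{0|t})$. Thus, $z^*_{0|t}\to0$, which gives the last claim.
\end{proof}

\section{Discussion}
\label{sec:discuss}
The following remarks clarify the scope of the lower bounds (Remarks~\ref{rk:worst}--\ref{rk:opt}) and of the construction (Remark~\ref{rk:cost}).

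\begin{remark}
\label{rk:worst}
Theorem~\ref{thm:main} is a worst-case statement. For one fixed system satisfying Assumption~\ref{ass:sys} and small $\varepsilon$, even a constant tube has finite conservatism, with a factor that depends on the system. The systems in Lemma~\ref{lem:words} depend on $N$, have $2n^2$ inputs, and their disturbance sets vary strongly with the input. The lower bounds are not caused by a poor choice of feedback. Indeed, $\partial f/\partial u=0$ along the trajectories used, so no smooth $\kappa$ changes the linearized error dynamics.
\end{remark}

\begin{remark}
The lower bounds persist, with $N-1$ in place of $N$, if the tube only has to provide the tightening of one linear constraint. To see this, suppose that~\eqref{eq:cons} is only required for the support functions in the direction $\mathbf e_1$. Given $\pi\sim\pi'$ and a unit vector $y$, append to both words an orthogonal letter that maps $y$ to $\mathbf e_1$. This yields $h_{R(\pi')}(y)\leq Dh_{R(\pi)}(y)$, and hence Lemma~\ref{lem:words}(b).
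\end{remark}

\begin{remark}
\label{rk:opt}
Definition~\ref{def:tube} does not cover tubes with free decision variables, as in~\cite{villanueva}, since an optimizer can choose these with knowledge of the entire prediction. For forward invariant ellipsoids, this freedom does not restore a uniform bound. Consider the word $(T_1,\dots,T_1)$, for which the reachable set is always $\B$. Let $\mathcal E_k$ be centered ellipsoids with $\B\subseteq\mathcal E_k\subseteq D\B$ and $T_1(\mathcal E_k)\subseteq\mathcal E_{k+1}$, and let $g_k=h_{\mathcal E_k}(\mathbf e_1)$. Since $g_k\mathbf e_1\pm\mathbf e_2\in\mathcal E_{k+1}$, the parallelogram law gives $g_k^2/g_{k+1}^2+D^{-2}\leq1$. After $k$ steps, this forces $D^2\log D^2\geq k$. A related gap between invariant ellipsoids and the $\ell_1$ norm is known from~\cite{venkatesh}.
\end{remark}

\begin{remark}
\label{rk:cost}
The purpose of~\eqref{eq:tube} is to show that the count $n^2$ is exact. Its bound $3^{2n-1}$ improves on $\sqrt{nN}$ only if the tube is propagated over exponentially many steps in $n$. In addition, the scheme~\eqref{eq:mpc} evaluates $\kappa$ explicitly and cannot always restart the tube at the measured state. The scheme in~\cite{source} has neither of these limitations.
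\end{remark}

\section{Conclusion}
\label{sec:sum}
We have quantified how the number of tube states limits the worst-case accuracy of continuous tube recursions, for systems satisfying Assumption~\ref{ass:sys} with small disturbances. A finite factor on a given horizon requires $n(n+1)/2$ states, and with this number it grows like $\sqrt N$. A factor that is independent of the horizon requires exactly $n^2$ states. For $n=2$, this settles the growth rate for every $d$.

For $n\geq3$, the exponents between the two thresholds remain open. It is also open whether a uniform bound is compatible with the nested tubes of~\cite{source}, which are restarted at every sampling instant.

\end{document}
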